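# LIPSCHITZ GRADIENTS OF PROBABILITY FUNCTIONS: AN EXACT CRITERION AND BOUNDS INDEPENDENT OF THE NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks when the probability of satisfying a system of inequalities in at least two random variables has a Lipschitz gradient. A recent theorem of van Ackooij, Chiu, de Oliveira and Pérez-Aros asserts this for finitely many $C^{1,1}$ constraints that are convex in the random argument, under Slater, growth and rank-2 conditions. We show that the assertion can fail for unbounded feasible sets. Keeping the other hypotheses and dropping the rank condition, we obtain a necessary and sufficient condition for finite systems. In the same setting we prove that the gradient is Lipschitz if the normal velocities of the active constraints depend on their normals in a Lipschitz way. The resulting constant involves neither the number of constraints nor the angles between them, and a version of the condition covers compact infinite index sets. Hölder dependence is not sufficient. Under a uniform Mangasarian–Fromovitz condition and faster decay of the density, the sufficient condition also applies to nonconvex constraints.

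*Key words.* Stochastic optimization, probability functions, constraint qualifications, semiconcavity.

## 1. Introduction

Let $\xi\in\mathbb R^m$, $m\ge2$, be a random vector with density $f$, and let $G_t(x,z)$, $t\in T$, be constraint functions of a decision $x\in\mathbb R^n$ and a realization $z\in\mathbb R^m$. We study the *probability function*

$$\varphi(x):=\mathbb P\big(g(x,\xi)\le0\big),\qquad g:=\max_{t\in T}G_t. \tag{1}$$

Finite sets $T$ give joint chance constraints, and infinite ones give constraints that must hold at all times or locations. Step-size rules for optimizing $\varphi$ rely on a Lipschitz constant for $\nabla\varphi$. When an infinite system is discretized, one wants this constant to stay bounded as the grid is refined.

First-order information on $\varphi$ is available through the spherical–radial decomposition [2, 3, 6], also for infinite systems [5]. Second derivatives were studied in [4] for Gaussian and Student distributions, and in [13, 14] for nondegenerate linear Gaussian systems; see also [16, Proposition 3.2]. Closely related integrals over cells occur in semi-discrete optimal transport, where their differentiability is proved under transversality conditions [11, 15].

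The closest work is that of van Ackooij, Chiu, de Oliveira and Pérez-Aros [1]. Their Theorem 3.1 concerns finitely many $C^{1,1}$ constraints that are convex in $z$. It states that a Slater condition, growth conditions and the rank-2 constraint qualification (R2CQ) of [3] make $\varphi$ locally $C^{1,1}$. This is not correct in general: in Example 5.1 all these hypotheses hold, and $\nabla\varphi$ is not even Hölder continuous.

We replace that theorem by three results, none of which assumes a rank condition.

- Theorem 3.1 keeps the convexity, Slater and growth hypotheses, and shows that they make $\varphi$ semiconcave. If a *Lipschitz velocity qualification* also holds, then $\varphi$ is $C^{1,1}$, with a constant independent of $n$ and of the compact index set $T$.
- Theorem 3.2 characterizes $C^{1,1}$ regularity for finite systems under the same convexity, Slater and growth hypotheses.
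- Theorem 3.3 extends the sufficient condition to nonconvex constraints, under a uniform Mangasarian–Fromovitz condition and stronger decay of $f$.

The conclusions of [1] for one constraint, for bounded feasible sets and for right-hand side uncertainty follow from these results. The last of these is the case used by the algorithm of [1].

The main step is Lemma 4.1. It bounds the second derivative of the moving boundary with respect to $x$ by its curvature in space, whose integral does not depend on the number of constraints. The model for this step is the classical argument for scalar conservation laws, in which bounded variation in space yields Lipschitz continuity in time [10].

Section 2 sets out the hypotheses and Section 3 states the results. Section 4 contains the proofs, and Section 5 the counterexamples.

**Notation and Terminology.** Throughout, $U\subset\mathbb R^n$ is an open ball. A function is $C^{1,1}$ if it has a Lipschitz gradient. An index $t$ is *active* at a point if it attains the maximum under consideration. We write $|v\wedge v'|$ for the area of the parallelogram spanned by $v,v'$, and $\mathcal H^k$ for Hausdorff measure. Second derivatives are distributional. In inequalities between measures, a function stands for the measure with that Lebesgue density.

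## 2. Background: growth conditions and constraint qualifications

**Assumption 1.** The data satisfy:

i) $T$ is a compact metric space, and $(t,x,z)\mapsto(G_t,\nabla G_t)(x,z)$ is continuous on $T\times U\times\mathbb R^m$;

ii) $f$ is locally Lipschitz;

iii) there are nondecreasing right-continuous functions $\eta,\tilde\eta:[0,\infty)\to[1,\infty)$ such that, for all $t\in T$, $x,x'\in U$ and $z,z'\in\mathbb R^m$,

$$\|\nabla_xG_t(x,z)\|\le\eta(\|z\|),$$
$$\|\nabla G_t(x,z)-\nabla G_t(x',z')\|\le\tilde\eta(\max\{\|z\|,\|z'\|\})\,\|(x,z)-(x',z')\|.$$

**Assumption 2.** In addition:

i) $G_t(x,\cdot)$ is convex for all $t\in T$ and $x\in U$;

ii) for some $\delta\in(0,1]$, one has $g(x,z)\le-\delta$ whenever $x\in U$ and $\|z\|\le\delta$;

iii) the following quantity is finite:

$$\Gamma:=\operatorname*{ess\,sup}_{z}\ (1+\|z\|)^{m+1}\eta(\|z\|)^2\Big[(1+\|z\|)\,\tilde\eta(\|z\|)f(z)+\|\nabla f(z)\|\Big].$$

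The hypotheses of [1, Theorem 3.1] other than R2CQ imply both assumptions on a small ball around the reference point, provided the growth function $\eta$ of [1] is not identically zero. It suffices to add constants to the growth functions and pass to their right limits.

For finite $T$, R2CQ holds at $x$ if the gradients $\nabla_zG_i(x,z)$ of any two active constraints are linearly independent whenever $g(x,z)=0$. We use the following condition instead.

**Definition 1** (Lipschitz velocity qualification). The system satisfies *LVQ* on $U$ if, for every $x\in U$ and $z$ with $g(x,z)=0$ and $f(z)>0$, there is $\varepsilon>0$ with the following property. Whenever $s\ne t$, $G_t(x,z)=0$ and $G_s(x,z)\ge-\varepsilon$, one has at $(x,z)$

$$\|\nabla_xG_s-c\nabla_xG_t\|\le\eta(\|z\|)\Big(\|\nabla_zG_s-c\nabla_zG_t\|+|G_s|^{1/2}\Big)\quad\text{for all }c>0. \tag{2}$$

No uniformity is required of $\varepsilon$. For finite $T$, only active pairs matter and the square root disappears. For a single constraint the condition is void.

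**Remark 1** (Geometric meaning). Suppose the $z$-gradients are nonzero. Let $n_t=\nabla_zG_t/\|\nabla_zG_t\|$ be the unit normal and $V_t=-\nabla_xG_t/\|\nabla_zG_t\|$ the normal velocity. For an active pair, (2) implies

$$\|V_s-V_t\|\le\eta\,\|n_s-n_t\|. \tag{3}$$

Conversely, (3) and $\|V_t\|\le\eta$ imply (2) with $3\eta$. This follows from $|1-c|\le\|n_s-cn_t\|$ and $\|n_s-n_t\|\le2\|n_s-cn_t\|$. Thus two constraints may be tangent, provided they move together where they touch.

**Remark 2** (Relation to R2CQ). Let $T$ be finite. If the smallest singular value of the matrix $[\nabla_zG_i\ \ \nabla_zG_j]$ is at least $1/\kappa(\|z\|)$ for all active pairs on $\{g=0\}$, then (2) holds with $\sqrt2\,\kappa\eta$ in place of $\eta$. By compactness, R2CQ at $\bar x$ therefore implies (2), with a constant in place of $\eta$, for bounded $z$ and $x$ near $\bar x$.

## 3. New results on $C^{1,1}$ regularity of probability functions

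The three theorems of this section are proved in Section 4.

**Theorem 3.1** (Main result). *Under Assumptions 1 and 2, there is a constant $C$, depending only on $m$ and $\delta$, such that the following holds with $L:=C\Gamma$.*

*a) The function $\varphi-\frac L2\|\cdot\|^2$ is concave on $U$.*

*b) If LVQ holds on $U$, then $\varphi$ is differentiable on $U$ and*
$$\|\nabla\varphi(x)-\nabla\varphi(x')\|\le L\|x-x'\|\quad\text{for all }x,x'\in U.$$

For finite systems we can identify the obstruction to $C^{1,1}$ regularity exactly. At a zero $z$ of $G_t(x,\cdot)$, put

$$d_t:=\langle\nabla_zG_t,z\rangle,\qquad a_t:=\nabla_xG_t/d_t,\qquad b_t:=\nabla_zG_t/d_t.$$

Convexity gives $\langle\nabla_zG_t,z-z'\rangle\ge\delta$ for $\|z'\|\le\delta$. Hence

$$d_t\ge\delta(1+\|\nabla_zG_t\|),\qquad\|a_t\|\le\eta(\|z\|)/\delta,\qquad\|b_t\|\le1/\delta,\qquad\|z\|\ge\delta. \tag{4}$$

For $T=\{1,\dots,p\}$, let $\Sigma_{ij}$ be the set of $(x,z)\in U\times\mathbb R^m$ at which $g=G_i=G_j=0$ and $|\nabla G_i\wedge\nabla G_j|>0$. Define the *ridge measure* on $U$ and the *ridge density* by

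$$\nu(B):=\sum_{i<j}\int_{\Sigma_{ij}\cap(B\times\mathbb R^m)}\frac{f\,d_id_j\|a_i-a_j\|^2}{|\nabla G_i\wedge\nabla G_j|}\,d\mathcal H^{n+m-2},$$

$$R(x):=\sum_{i<j}\int_{F_{ij}(x)}\frac{f\,d_id_j\|a_i-a_j\|^2}{|\nabla_zG_i\wedge\nabla_zG_j|}\,d\mathcal H^{m-2}.$$

Here $F_{ij}(x)$ consists of those $z$ with $(x,z)\in\Sigma_{ij}$ and $|\nabla_zG_i\wedge\nabla_zG_j|>0$.

**Theorem 3.2** (Exact criterion). *Let Assumptions 1 and 2 hold with $T=\{1,\dots,p\}$, and let $\bar x\in U$. With $L$ as in Theorem 3.1,*

$$p^{-2}\nu-nL\ \le\ -\Delta\varphi\ \le\ \nu+nL\qquad\text{on }U. \tag{5}$$

*The function $\varphi$ is $C^{1,1}$ around $\bar x$ if and only if $\nu$ has a bounded Lebesgue density around $\bar x$.*

*One always has $\nu\ge R$. If R2CQ holds at every point near $\bar x$, then $\varphi$ is $C^{1,1}$ around $\bar x$ if and only if $R$ is essentially bounded around $\bar x$.*

The next result does not use Assumption 2.

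**Theorem 3.3** (Nonconvex constraints). *Let Assumption 1 hold with $\tilde\eta=\eta$ and $\|\nabla G_t(x,z)\|\le\eta(\|z\|)$, and let LVQ hold on $U$. Suppose that:*

*i) for every $x\in U$ and $z\in\operatorname{supp}f$ with $g(x,z)=0$, there is a unit vector $e$ such that $\langle\nabla_zG_t(x,z),e\rangle\ge1/\eta(\|z\|)$ for all $t$ with $G_t(x,z)\ge-1/\eta(\|z\|)$;*

*ii) with $B_j:=\operatorname{ess\,sup}\{f(z)+\|\nabla f(z)\|:\ j-1\le\|z\|\le j+1\}$,*
$$\Gamma':=\sum_{j\ge0}(j+1)^{m-1}\eta(j+2)^{12}B_j<\infty.$$

*Then $\varphi$ is $C^{1,1}$ on $U$ with constant $C\Gamma'$, where $C$ depends only on $m$.*

For a Gaussian density and $\eta,\tilde\eta$ of exponential growth, $\Gamma$ and $\Gamma'$ are finite. The proofs never use $\int f=1$, so the theorems also apply to $f$ multiplied by a cutoff.

Our first consequence concerns right-hand side uncertainty.

**Corollary 3.4.** *Let $G_t(x,z)=\langle q_t,z\rangle-h_t(x)$ satisfy Assumption 1 i) and ii), with $\|q_t\|=1$ and $h_t\ge2\delta$ on $U$, where $\delta\in(0,1]$. Suppose that, for some $K\ge1$, each $\nabla h_t$ is $K$-Lipschitz and bounded by $K$ on $U$, and that*

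$$\|\nabla h_s(x)-\nabla h_t(x)\|\le K\|q_s-q_t\|\quad\text{for all }s,t\in T,\ x\in U.$$

*Suppose also that $(1+\|z\|)^{m+2}f+(1+\|z\|)^{m+1}\|\nabla f\|\le\Gamma_0$ a.e. Then the probability functions of the system and of all its finite subsystems are $C^{1,1}$ on $U$, with the common constant $C(m,\delta)K^3\Gamma_0$.*

*Proof.* By Remark 1, (2) holds at all points with $\eta=3K$. Apply Theorem 3.1 with $\tilde\eta=K$. ∎

For finitely many distinct $q_t$ such a $K$ exists locally. After normalizing the rows and translating $z$, this recovers [1, Corollary 3.4]. For a continuum of constraints, the bound survives grid refinement although the angles between neighbouring constraints tend to zero.

The second consequence removes convexity and the Slater point from [1, Corollary 3.2].

**Corollary 3.5.** *Let $T$ be finite, the $G_i$ locally $C^{1,1}$, and $f$ locally Lipschitz. Suppose that the sets $\{z\in\operatorname{supp}f:g(x,z)\le0\}$ are uniformly bounded for $x$ near $\bar x$. Suppose also that the active gradients $\nabla_zG_i(\bar x,z)$ are nonzero and pairwise linearly independent at each $z\in\operatorname{supp}f$ with $g(\bar x,z)=0$. Then $\varphi$ is $C^{1,1}$ around $\bar x$.*

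*Proof.* By a cutoff and a finite partition of unity, we may assume that $f$ is supported in a small ball around a point $z_0$ of its original support. If $g(\bar x,z_0)\ne0$, then $\varphi$ is constant near $\bar x$. Otherwise, discard the constraints that are inactive at $(\bar x,z_0)$. Choose a unit vector $e$ with $\langle\nabla_zG_i(\bar x,z_0),e\rangle\ne0$ for all the remaining ones.

When this product is negative, write $\mathbf 1_{\{G_i\le0\}}=1-\mathbf 1_{\{-G_i\le0\}}$, which holds for a.e. $z$ near $z_0$. Expanding the product of the indicators expresses $\varphi$ as a signed sum of a constant and finitely many probability functions. On a small ball $U$, each of them satisfies Theorem 3.3 i) with the vector $e$ and a large enough $\eta$. Each satisfies LVQ by Remark 2, and $\Gamma'$ is a finite sum. ∎

For semialgebraic data, R2CQ on a neighbourhood suffices even for unbounded feasible sets.

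**Corollary 3.6.** *Let $T$ be finite and let the $G_i$ be semialgebraic, locally $C^{1,1}$ and convex in $z$. Suppose that $g(\bar x,z_0)<0$ for some $z_0$, and that R2CQ holds at every point near $\bar x$. Suppose that $f$ is locally Lipschitz and that $f$ and $\|\nabla f\|$ decay faster than every power of $\|z\|$. Then $\varphi$ is $C^{1,1}$ around $\bar x$.*

*Proof.* Translate $z_0$ to the origin, and take a small ball $U$ around $\bar x$. On $\overline U\times\{\|z\|\le r\}$, consider the best constants in Assumption 1 iii) and the best constant $\kappa$ in Remark 2. They are finite by compactness and are semialgebraic functions of $r$, so they grow at most polynomially [8, §2.6]. Theorem 3.1 applies with polynomial $\eta$ and $\tilde\eta$. ∎

## 4. Technical results and proofs

### 4.1. Known results

We use the area and coarea formulas [12, §3.2] and the following standard facts.

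**(F1)** Let $\varphi$ be continuous on $U$. If its second derivative along every unit-speed line is at most $L$, then $\varphi-\frac L2\|\cdot\|^2$ is concave. If it lies in $[-L,L]$, then $\varphi$ is $C^{1,1}$ with constant $L$. Both bounds pass to uniform limits. A convex function has a gradient in $BV_{\rm loc}$, and its Hessian is a positive semidefinite matrix of Radon measures. See [9].

**(F2)** Let $v(x,y)$ be a vector-valued $BV_{\rm loc}$ function on an open subset of $\mathbb R\times\mathbb R^k$. For a.e. $y$, the slice $v(\cdot,y)$ has a right-continuous representative $v^y$ of locally bounded variation. Moreover $\partial_xv=\int Dv^y\,dy$ and $|\partial_xv|=\int|Dv^y|\,dy$. See [7, §3.11].

**(F3)** Let $u(x,y)$ be locally semiconvex, with $x\in\mathbb R$. Let $E(y,u)$ have a locally Lipschitz partial derivative $E_u$. Then

$$\partial_x^2\big[E(y,u(x,y))\big]=E_u\,\partial_x^2u+E_{uu}\,(\partial_xu)^2, \tag{6}$$

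where the last term is zero wherever $\partial_xu=0$. On each line this follows from the Leibniz rule and the a.e. chain rule for Lipschitz functions of one variable [17]. One then integrates in $y$.

### 4.2. New insights: maxima of $C^{1,1}$ functions

**Lemma 4.1.** *Let $\Omega\subset\mathbb R\times\mathbb R^k$ be open and convex, with points $\omega=(x,y)$. Let $S$ be a compact metric space, let $(t,\omega)\mapsto(u_t,\nabla u_t)(\omega)$ be continuous on $S\times\Omega$, and put $u=\max_{t\in S}u_t$. Let $K,\Lambda>0$, and suppose that:*

*(a) along every line $\tau\mapsto\omega+\tau(h,\ell)$, each $u_t$ satisfies $|\ddot u_t|\le\Lambda(h^2+\|\ell\|^2/K^2)$.*

*Then $\partial_x^2u\ge-\Lambda$, and $\mu:=K^2\Delta_yu+k\Lambda$ is a nonnegative measure. Suppose moreover that:*

*(b) for each $\omega$ there is $\varepsilon>0$ such that, whenever $u_t(\omega)=u(\omega)$ and $u_s(\omega)\ge u(\omega)-\varepsilon$, one has at $\omega$*
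$$|\partial_xu_s-\partial_xu_t|\le K\|\nabla_yu_s-\nabla_yu_t\|+\sqrt{\Lambda(u-u_s)}.$$

*Then $\partial_x^2u\le4\mu+13\Lambda$.*

*Proof.* Rescaling $y$ and $u$, we may assume $K=\Lambda=1$. Then each $\nabla u_t$ is $1$-Lipschitz and $u+\frac12\|\cdot\|^2$ is convex. Thus $A:=\nabla^2u+I$ is a positive semidefinite matrix of measures, with $A_{xx}=\partial_x^2u+1$ and $\operatorname{tr}A_{yy}=\mu$. This proves the first assertion.

*Step 1: nearby points.* Write $(P_t,Q_t)=(\partial_xu_t,\nabla_yu_t)$. Fix $\omega$ and let $\omega'=\omega+(h,0)$. Let $t$ be active at $\omega$ and $s$ active at $\omega'$, and put $D=|P_s(\omega)-P_t(\omega)|$. Since $u_s(\omega')\ge u_t(\omega')$, Taylor's inequality gives

$$u(\omega)-u_s(\omega)\le D|h|+h^2.$$

By compactness, $D$ is bounded uniformly in $s$ and $t$. So (b) applies once $|h|$ is smaller than a radius depending only on $\omega$. It gives

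$$D\le\|Q_s(\omega)-Q_t(\omega)\|+\sqrt{D|h|+h^2}\le\|Q_s(\omega)-Q_t(\omega)\|+\tfrac12D+\tfrac32|h|.$$

Solving for $D$ and using that $\nabla u_s$ is $1$-Lipschitz, we obtain

$$|P_s(\omega')-P_t(\omega)|\le2\|Q_s(\omega')-Q_t(\omega)\|+6|h|. \tag{7}$$

*Step 2: lines.* For a.e. $y$, the function $u$ is differentiable at $(x,y)$ for a.e. $x$, and (F2) provides a right-continuous representative $(P,Q)$ of $\nabla u(\cdot,y)$. At a point of differentiability, $\nabla u=\nabla u_t$ for every active $t$. Taking limits from the right and using compactness of $S$, we see that at *every* $x$ the value $(P,Q)(x)$ is the gradient of an active $u_t$.

By (7), every $x$ therefore has a neighbourhood in which

$$|P(x')-P(x)|\le2\|Q(x')-Q(x)\|+6|x'-x|.$$

By compactness (Cousin's lemma), any interval $[\alpha,\beta]$ splits into finitely many intervals, each contained in the neighbourhood of one of its endpoints. Summing over them gives

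$$P(\beta)-P(\alpha)\le2|DQ|\big((\alpha,\beta]\big)+6(\beta-\alpha).$$

Integration in $y$, using (F2), yields $\partial_x^2u\le2|A_{xy}|+6$.

*Step 3: absorption.* Apply the Cauchy–Schwarz inequality to the density of $A$ with respect to its trace. It gives $|A_{xy}|\le\frac14A_{xx}+\operatorname{tr}A_{yy}$. Hence

$$\partial_x^2u\le\tfrac12(\partial_x^2u+1)+2\mu+6,$$

which is the claim. ∎

**Lemma 4.2.** *Let $u=\max_{i\le p}u_i$ on an open interval, with $|u_i''|\le\Lambda$. Then $u''$ is the sum of a function bounded by $\Lambda$ and of atoms. The atom at $x$ has mass $\max|u_i'(x)-u_j'(x)|$, the maximum being taken over the indices active at $x$.*

*Proof.* We have $u''\ge-\Lambda$. The one-sided derivatives of $u$ are the largest and the smallest active derivative, which identifies the atoms.

Let $x$ carry no atom. All indices active at $x$ then have the same derivative there, and every index active at a nearby point is active at $x$. Hence $u''([x-r,x+r])\le2\Lambda r$ for small $r$. By the density theorem for Radon measures, the restriction of $u''+\Lambda$ to the set of such points is at most $2\Lambda$. ∎

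### 4.3. Differential properties of $\varphi$ – convex case

In this subsection Assumptions 1 and 2 hold. The letter $C$ denotes constants depending only on $m$ and $\delta$.

#### 4.3.1. Representation through the gauge

We may assume that $f$ has compact support. Indeed, multiply $f$ by $\zeta(\|z\|/N)$, where $N\ge1$ and $\zeta$ is the piecewise linear cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. This increases $\Gamma$ by at most a factor $4$ and preserves LVQ. As $N\to\infty$, the probability functions converge uniformly and the ridge measures increase to $\nu$. So the estimates of Theorem 3.1 and inequality (5) pass to the limit.

Let $Y=\{y\in\mathbb R^m:\frac12<\|y\|<2\}$. For $(x,y)\in U\times Y$, put

$$\gamma_t(x,y):=\inf\{\lambda>0:G_t(x,y/\lambda)\le0\},\qquad\gamma:=\max_{t\in T}\gamma_t.$$

For $\lambda>0$, the number $\gamma_t-\lambda$ has the sign of $G_t(x,y/\lambda)$. Thus $\gamma_t$ is continuous in $(t,x,y)$. The function $\gamma(x,\cdot)$ is the gauge of the convex set $\{g(x,\cdot)\le0\}$, so

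$$0\le\gamma\le2/\delta,\qquad\Delta_y\gamma\ge0. \tag{8}$$

Where $\gamma_t>0$, the implicit function theorem and (4) give

$$\nabla_x\gamma_t=\gamma_ta_t,\qquad\nabla_y\gamma_t=b_t,\qquad\text{with }a_t,b_t\text{ evaluated at }(x,y/\gamma_t). \tag{9}$$

Define

$$E(y,u):=\|y\|^m\int_0^{1/u}f(ry)r^{m-1}\,dr,\qquad w(x,y):=E(y,\gamma(x,y)).$$

The function $w$ depends on $y$ only through $y/\|y\|$. Polar coordinates give

$$\varphi(x)=\int_{\mathbb S^{m-1}}w(x,v)\,d\mathcal H^{m-1}(v)=\int_Y\chi(y)\,w(x,y)\,dy, \tag{10}$$

for a fixed smooth radial function $\chi\ge0$ with compact support in $Y$. Since $f$ has compact support, $w$ does not depend on $x$ near points where $\gamma=0$.

With $z=y/u$, direct differentiation gives, for a.e. direction of $y$ and a.e. $u>0$,

$$E_u=-\frac{f(z)\|z\|^m}{u},\qquad u^2|E_{uu}|\le(m+1)f(z)\|z\|^m+\|\nabla f(z)\|\,\|z\|^{m+1}. \tag{11}$$

The first identity holds everywhere. By (4), (9) and (11),

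$$|E_{uu}|\,\|\nabla_x\gamma\|^2\le C\Gamma\quad\text{a.e. on }\{\gamma>0\}. \tag{12}$$

All hypotheses are inherited when $x$ is restricted to a line. The next lemma is therefore stated for $n=1$.

**Lemma 4.3.** *Let $n=1$ and $\gamma(\omega_0)>0$, where $\omega_0=(x_0,y_0)\in U\times Y$. Put $z_0=y_0/\gamma(\omega_0)$ and $\rho=\|z_0\|$. There are a ball $\Omega$ around $\omega_0$ and a compact set $S\subset T$ such that $\gamma=\max_{t\in S}\gamma_t$ on $\Omega$, and $(\gamma_t)_{t\in S}$ satisfies Lemma 4.1(a) with*

$$K=8\eta(\rho)/\rho,\qquad\Lambda=C\rho\,\eta(\rho)^2\tilde\eta(\rho).$$

*Moreover,*
$$|E_u(y,\gamma)|\,(K^2+\Lambda)\le C\Gamma\quad\text{on }\Omega. \tag{13}$$

*If LVQ holds and $f(z_0)>0$, then Lemma 4.1(b) holds as well.*

*Proof.* Abbreviate $\eta=\eta(\rho)$ and $\tilde\eta=\tilde\eta(\rho)$. Let $S=\{t:\gamma_t(\omega_0)\ge(1-\theta)\gamma(\omega_0)\}$. For small $\theta>0$ and small $\Omega$, only indices in $S$ are active on $\Omega$, and all the points $y/\gamma_t(x,y)$, $t\in S$, are as close to $z_0$ as we wish. We may thus assume that their norms lie in $[\rho/2,2\rho]$ and, by right-continuity, that the growth functions there are at most $2\eta$ and $2\tilde\eta$. In particular $1/(4\rho)\le\gamma_t\le4/\rho$.

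*Verification of (a).* Move along a line with direction $(h,\ell)$, and put $z=y/\gamma_t$. By (9),

$$\dot\gamma_t=\gamma_ta_th+\langle b_t,\ell\rangle,\qquad\dot z=(\ell-\dot\gamma_tz)/\gamma_t.$$

These are locally Lipschitz functions of $\tau$. By (4),

$$|\dot\gamma_t|\le C\big(\eta|h|/\rho+\|\ell\|\big),\qquad\|\dot z\|\le C\big(\rho\eta|h|+\rho^2\|\ell\|\big).$$

Differentiate the identity $\langle\nabla G_t,(h,\dot z)\rangle=0$, and use $\gamma_t\ddot z=-\ddot\gamma_tz-2\dot\gamma_t\dot z$. For a.e. $\tau$ this gives

$$\ddot\gamma_t=2\dot\gamma_ta_th+\frac{\gamma_t}{d_t}\Big\langle\frac{d}{d\tau}\nabla G_t,(h,\dot z)\Big\rangle.$$

The inner product is at most $2\tilde\eta(h^2+\|\dot z\|^2)$ in absolute value. Since $\rho\ge\delta$, we obtain

$$|\ddot\gamma_t|\le C\tilde\eta\big(\rho\eta^2h^2+\rho^3\|\ell\|^2\big).$$

This is (a).

*Verification of (13).* By (11), $|E_u|\le2f(z_0)\rho^{m+1}$ at $\omega_0$. The bound on $f$ in Assumption 2 iii) holds at every point, because $f$ is continuous and the weights are monotone. So (13) holds at $\omega_0$. By continuity it holds on a smaller $\Omega$ with a doubled constant.

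*Verification of (b).* Shrink $\Omega$ so that $f(y/\gamma)>0$ on it. Fix $\omega\in\Omega$ and an active $t$, and put $z=y/\gamma$, so that $g(x,z)=G_t(x,z)=0$. For $s\in S\setminus\{t\}$, put $\sigma=\gamma-\gamma_s$ and $z_s=y/\gamma_s$. Evaluate $a_s,b_s,d_s$ at $z_s$. Then $\|z_s-z\|=O(\sigma)$ uniformly in $s$, and convexity gives

$$0\le-G_s(x,z)\le\langle\nabla_zG_s(x,z_s),z_s-z\rangle=d_s\sigma/\gamma.$$

As $d_s$ is bounded on $S$, (2) applies for small $\sigma$. Take $c=d_s/d_t$ and divide by $d_s$. Replacing $\nabla G_s(x,z)$ by $\nabla G_s(x,z_s)$ costs $O(\sigma)$, so

$$|a_s-a_t|\le2\eta\Big(\|b_s-b_t\|+\sqrt{\sigma/(\gamma\delta)}\Big)+O(\sigma).$$

Multiply by $\gamma\le4/\rho$ and use (9):

$$|\partial_x\gamma_s-\partial_x\gamma_t|\le K\|\nabla_y\gamma_s-\nabla_y\gamma_t\|+4\eta\sqrt{\sigma/(\rho\delta)}+O(\sigma).$$

If the constant in $\Lambda$ is large enough, the last two terms sum to at most $\sqrt{\Lambda\sigma}$ for small $\sigma$. ∎

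#### 4.3.2. Proofs of the results for convex constraints

*Proof of Theorem 3.1.* By (F1) we may take $n=1$. Apply (6) to $w$ on $\{\gamma>0\}$. The second term of (6) is controlled by (12). The first term is concentrated on the open set where $f(y/\gamma)>0$, and on that set we use Lemmas 4.1 and 4.3.

Since $E_u\le0$, inequality (13) gives $E_u\partial_x^2\gamma\le|E_u|\Lambda\le C\Gamma$. Hence $\partial_x^2w\le C\Gamma$ on $U\times Y$, and (10) proves a).

Under LVQ, Lemma 4.1 with $k=m$ gives, locally,

$$E_u\,\partial_x^2\gamma\ge-|E_u|\big(4K^2\Delta_y\gamma+(4m+13)\Lambda\big).$$

By (8) and (13), it follows that

$$\partial_x^2w\ge-C\Gamma(1+\Delta_y\gamma)\quad\text{on }U\times Y.$$

Test this inequality with $\psi(x)\chi(y)$, where $0\le\psi\in C_c^\infty(U)$. By (8) and (10),

$$\int\varphi\,\psi''\ \ge\ -C\Gamma\int\psi(x)\int_Y\big(\chi+\gamma\,\Delta\chi\big)\,dy\,dx\ \ge\ -C\Gamma\int\psi.$$

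Thus $|\varphi''|\le C\Gamma$, which proves b). ∎

*Proof of Theorem 3.2.* Fix a coordinate $x_k$. Let $a_i^k$ be the $k$-th component of $a_i$, and let $\hat x$ denote the remaining coordinates of $x$.

Consider $w(\cdot,v)$ on a line parallel to the $k$-th axis, for a.e. $v\in\mathbb S^{m-1}$. Combine (6) with Lemmas 4.2 and 4.3 and with (9), (11) and (12). They show that $-\partial_k^2w$ is the sum of a function bounded by $C\Gamma$ and of atoms of mass

$$f(z)\|z\|^m\max_{i,j\text{ active}}|a_i^k-a_j^k|,\qquad z=v/\gamma(x,v). \tag{14}$$

The maximum lies between the sum over active pairs $i<j$ and $p^{-2}$ times that sum. If $a_i^k\ne a_j^k$, then $\nabla G_i$ and $\nabla G_j$ are not parallel, so $(x,z)\in\Sigma_{ij}$.

The set $\Sigma_{ij}$ is a Borel subset of a $C^1$ manifold of dimension $n+m-2$. Consider on it the map $\pi(x,z)=(\hat x,z/\|z\|)$. The differential of $\pi$ is the orthogonal projection along the plane spanned by $(e_k,0)$ and $(0,z)$, followed by a scaling of $m-1$ directions by $1/\|z\|$. For two planes, the projection between their orthogonal complements has the same Jacobian as the projection between the planes themselves. The Jacobian of $\pi$ on $\Sigma_{ij}$ is therefore

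$$\|z\|^{1-m}\,\frac{|d_j\,\partial_kG_i-d_i\,\partial_kG_j|}{\|z\|\,|\nabla G_i\wedge\nabla G_j|}=\frac{d_id_j\,|a_i^k-a_j^k|}{\|z\|^m\,|\nabla G_i\wedge\nabla G_j|}.$$

Test (14) with $\psi(x)\ge0$ and integrate over $(\hat x,v)$. By the area formula, the pair $(i,j)$ contributes

$$\int_{\Sigma_{ij}}\psi\,\frac{f\,d_id_j\,|a_i^k-a_j^k|^2}{|\nabla G_i\wedge\nabla G_j|}\,d\mathcal H^{n+m-2}.$$

Summing over $k$ and using (10) proves (5), after enlarging the constant in $L$ if necessary. As explained in Subsection 4.3.1, (5) then holds without the assumption of compact support.

If $\varphi$ is $C^{1,1}$ near $\bar x$, the left inequality in (5) bounds $\nu$ by a multiple of Lebesgue measure there. Conversely, suppose $\nu$ is so bounded. By Theorem 3.1 a), the matrix of measures $LI-\nabla^2\varphi$ is positive semidefinite. By (5), its trace has a bounded density. Hence $\nabla^2\varphi$ is bounded near $\bar x$.

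Finally, the projection $(x,z)\mapsto x$ has Jacobian $|\nabla_zG_i\wedge\nabla_zG_j|/|\nabla G_i\wedge\nabla G_j|$ on $\Sigma_{ij}$. By the coarea formula, the points where this Jacobian is positive contribute exactly $R(x)\,dx$ to $\nu$. Under R2CQ there are no other points. ∎

### 4.4. Differential properties of $\varphi$ – nonconvex case

*Proof of Theorem 3.3.* We again take $n=1$. Constants $C$ now depend only on $m$.

*Step 1: decomposition.* Write $f=\sum_{j\ge0}f\cdot(1-|\|z\|-j|)_+$. Fix $j$ and put

$$H=\eta(j+2),\qquad r=H^{-4}/50.$$

Split the $j$-th term using tensor-product hat functions of mesh $r/\sqrt m$. This produces at most $C(j+1)^{m-1}r^{-m}$ pieces $F$. Each has a support of diameter at most $2r$ and satisfies $0\le F\le B_j$ and $\|\nabla F\|\le CB_j/r$.

Let $\varphi_F(x)=\int_{\{g(x,\cdot)\le0\}}F$. We claim that

$$|\varphi_F''|\le CB_j\,r^{m-1}H^8. \tag{15}$$

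Summing (15) over all pieces gives $|\varphi''|\le C\Gamma'$, so the theorem follows from (F1).

It suffices to prove (15) near each $x_0\in U$. If $g(x_0,\cdot)$ has no zero on $\operatorname{supp}F$, then $\varphi_F$ is constant near $x_0$. Otherwise choose such a zero $z_0$, and take the vector $e$ given by i) at $(x_0,z_0)$.

*Step 2: graph representation.* Write $z=z_0+y-\lambda e$ with $y\perp e$. Let $I\subset U$ be an open interval around $x_0$ of radius at most $r$, and put

$$\Omega=I\times\{\|y\|<3r\},\qquad S=\{t:G_t(x_0,z_0)\ge-4rH\}.$$

Constraints outside $S$ are negative on $I\times\operatorname{supp}F$.

Let $t\in S$, $(x,y)\in\Omega$ and $|\lambda|\le17rH^2$. Then $(x,z)$ is within $21rH^2$ of $(x_0,z_0)$, so $\|z\|\le j+2$. Since $4rH\le1/H$, hypothesis i) applies to $t$ and gives

$$\langle\nabla_zG_t(x,z),e\rangle\ge1/H-21rH^3\ge1/(2H).$$

Also $|G_t(x,z_0+y)|\le8rH$. So there is a unique $u_t(x,y)$, of absolute value at most $16rH^2$, such that $G_t\le0$ in this region exactly when $\lambda\ge u_t$. With $u=\max_{t\in S}u_t$, we obtain

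$$\varphi_F(x)=\int E(y,u(x,y))\,dy,\qquad E(y,u):=\int_u^\infty F(z_0+y-\lambda e)\,d\lambda.$$

*Step 3: hypotheses of Lemma 4.1.* In this proof, let $d_t=\langle\nabla_zG_t,e\rangle$, evaluated on the graph of $u_t$. Implicit differentiation gives

$$\nabla u_t=(\partial_xG_t,\nabla_yG_t)/d_t,\qquad d_t\ddot u_t=\Big\langle\frac d{d\tau}\nabla G_t,(h,\dot z)\Big\rangle.$$

Hence $\|\nabla u_t\|\le2H^2$ and $|\ddot u_t|\le10H^6(h^2+\|\ell\|^2)$. So (a) holds on $\Omega$ with $K=H$ and $\Lambda=10H^8$.

Let $O\subset\Omega$ be the open set on which $F>0$ at the point $z=z_0+y-ue$. On $O$ we have $g(x,z)=0$ and $f(z)>0$. If $t$ is active and $\sigma=u-u_s$, then $|G_s(x,z)|\le H\sigma$. For small $\sigma$, apply (2) with $c=d_s/d_t$ and divide by $d_s$. The vector $\nabla_zG_s/d_s-\nabla_zG_t/d_t$, with each gradient taken on its own graph, is orthogonal to $e$. Therefore

$$|\partial_xu_s-\partial_xu_t|\le H\|\nabla_yu_s-\nabla_yu_t\|+2H^{5/2}\sqrt\sigma+O(\sigma).$$

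Thus (b) holds on every ball in $O$.

*Step 4: integration.* The measure $\mu=H^2\Delta_yu+(m-1)\Lambda$ is nonnegative on $\Omega$, and $E_u=0$ outside $O$. Moreover $|E_u|\le B_j$ and $|E_{uu}|\le CB_jH^4$. So (6) and Lemma 4.1 give

$$\big|\partial_x^2[E(y,u)]\big|\le CB_j(H^8+\mu)\quad\text{on }\Omega.$$

Take a cutoff $\chi(y)\in[0,1]$ that equals $1$ for $\|y\|\le2r$, is supported in $\{\|y\|<3r\}$, and has $\|\nabla\chi\|\le C/r$. For each $x$,

$$\Big|\int\nabla\chi\cdot\nabla_yu\,dy\Big|\le Cr^{m-2}H^2.$$

Hence $\int\psi\chi\,d\mu\le Cr^{m-1}H^8\int\psi$ for every test function $\psi(x)\ge0$. Since $E$ vanishes for $\|y\|>2r$, this proves (15). ∎

## 5. Sharpness of the results: counterexamples

In this section $\xi$ is a standard Gaussian vector in $\mathbb R^2$, and $\Phi$ is the standard normal distribution function.

**Example 5.1** (R2CQ everywhere is not enough). Let $\psi(y)=\int_y^\infty(s-y)e^{-s^4}\,ds$. Then $\psi>0$, $\psi'<0$, $\psi''(y)=e^{-y^4}$ and $\psi(0)=\sqrt\pi/4<1$. Put

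$$G_1(x,z)=z_2-1,\qquad G_2(x,z)=z_2-1-x+\psi(z_1).$$

These functions are smooth, convex in $z$ and negative at the origin. They have Lipschitz gradients and bounded $x$-derivatives. Their $z$-gradients $(0,1)$ and $(\psi'(z_1),1)$ are linearly independent everywhere. Thus all hypotheses of [1, Theorem 3.1 and Corollary 3.3] hold at $\bar x=0$.

We have $\varphi(x)=\mathbb E\,\Phi(1+\min\{0,x-\psi(\xi_1)\})$, and so

$$\varphi'(x)=\mathbb E\big[\Phi'(1+x-\psi(\xi_1))\,\mathbf 1_{\{\psi(\xi_1)>x\}}\big].$$

Since $\psi(y)\le e^{-y^4}$ for $y\ge0$, it follows that for $0<x<1$

$$\varphi'(0)-\varphi'(x)\ \ge\ \Phi'(2)\,\mathbb P(\psi(\xi_1)\le x)-x\ \ge\ \Phi'(2)\Big[1-\Phi\big((\log\tfrac1x)^{1/4}\big)\Big]-x.$$

The bracket equals $\exp\big(-(\frac12+o(1))\sqrt{\log(1/x)}\big)$ as $x\downarrow0$. Therefore $\varphi'$ is not Hölder continuous of any order at $0$.

The step that fails in [1] is Lemma 4.15. The Hessian of the log-sum-exp smoothing with parameter $\lambda$ contains $\lambda$ times a covariance matrix of the gradients $\nabla G_i$. Its growth bound is therefore not uniform in $\lambda$.

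**Example 5.2** (R2CQ at one point is not enough in Corollary 3.6). For $x\in\mathbb R^2$, put

$$G_1=z_2-1-x_2,\qquad G_2=z_2-1+x_2,\qquad G_3=z_2-\tfrac12+x_1z_1.$$

At $\bar x=0$ only $G_3$ is ever active, so R2CQ holds there. We have

$$\varphi(x)=\mathbb E\,\Phi\big(\min\{1-|x_2|,\ \tfrac12-x_1\xi_1\}\big).$$

For $x_1\ne0$, the right and left derivatives in $x_2$ at $(x_1,0)$ are $\mp\Phi'(1)\,\mathbb P(x_1\xi_1<-\frac12)$, which is nonzero. So $\varphi$ is not differentiable on any neighbourhood of $\bar x$.

**Proposition 5.3** (The exponent in (3) is optimal). *For every $\alpha\in(0,1)$ there is a system of two constraints with the following properties. It satisfies Assumptions 1 and 2 with $U=(-1,1)$, its feasible sets lie in the unit disc, and*

$$|V_1-V_2|\le C\|n_1-n_2\|^\alpha\quad\text{wherever }G_1=G_2=0.$$

*Yet $\varphi$ is not $C^{1,1}$ around $0$.*

*Proof.* We may assume $\alpha>\frac12$. Put $\beta=2-1/\alpha\in(0,1)$, and let

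$$\ell_k=c\,k^{-1/\beta},\qquad\varepsilon_k=\ell_k^{1-\beta}.$$

The sequence $(\ell_k)$ is summable. So for small $c>0$ there are disjoint intervals $(y_k-\ell_k,y_k+\ell_k)\subset(-\frac12,\frac12)$. Take $\zeta\in C_c^\infty((-1,1)^2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]^2$. Define

$$u(x,y)=\sum_k\ell_k\,\zeta\Big(\frac x{\ell_k},\frac{y-y_k}{\ell_k}\Big)\big(x-\varepsilon_k(y-y_k)\big).$$

The terms have disjoint supports and uniformly bounded Hessians, and they tend to zero in $C^1$. Hence $u$ is $C^{1,1}$.

At a zero of $u$, either $\nabla u=0$, or $\partial_xu=\ell_k\zeta$ and $\partial_yu=-\varepsilon_k\ell_k\zeta$ for some $k$. Since $\varepsilon_k^\alpha=\ell_k^{1-\alpha}$, in both cases $|\partial_xu|\le|\partial_yu|^\alpha$.

Let $G_1=\|z\|^2-1$ and $G_2=G_1+\theta u(x,z_1)$. For small $\theta>0$, Assumptions 1 and 2 hold. At a common zero with $\nabla u\ne0$ we have $|z_2|\ge\sqrt3/2$, and

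$$|\nabla_zG_1\wedge\nabla_zG_2|=2\theta\,|z_2|\,|\partial_yu|.$$

Therefore $|V_1-V_2|\le C|\partial_xu|\le C'\|n_1-n_2\|^\alpha$. At the other common zeros, $V_1=V_2=0$.

For $|x|<\varepsilon_k\ell_k/2$, the set $F_{12}(x)$ contains a point with $z_1=y_k+x/\varepsilon_k$. This point contributes to $R(x)$ at least a fixed multiple of

$$\ell_k^2/(\varepsilon_k\ell_k)=\ell_k^\beta=c^\beta/k.$$

The harmonic series diverges, so $R(x)\to\infty$ as $x\to0$. Since $\nu\ge R$, Theorem 3.2 shows that $\varphi$ is not $C^{1,1}$ around $0$. ∎
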